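\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathcal C^1}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\bf Exact controllability of a free-boundary problem for degenerate parabolic equations of Budyko type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
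We study the controllability, by a locally supported control, of Budyko's energy balance model, in which the source jumps upwards across the free boundary $\{y=0\}$. The diffusion is $((1-x^2)^\alpha y_x)_x$ with $0\le\alpha<2$, or the Laplacian of a closed manifold. In one dimension, with the control on an interval, suppose that the source is everywhere positive above the jump and negative below it. We prove that every trajectory except the null one can then be reached exactly, from every initial state and in any time. The null trajectory cannot be reached from any state that is nonzero outside the control interval. In any dimension, and without the sign condition, we reach every trajectory whose free boundary is regular at one instant. Solutions need not be unique, and a target counts as reached if one solution reaches it. For smooth initial states, we also obtain uniqueness when the initial and final free boundaries are regular. The obstruction to null controllability is a local backward uniqueness property that the heat equation does not have.
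\end{abstract}

\noindent{\bf Key Words.} Exact controllability, Carleman estimate, free-boundary problem, degenerate parabolic equation, Budyko model, backward uniqueness

\section{Introduction and main results}

Energy balance models of the climate are one of the main motivations for the control theory of degenerate parabolic equations. Their diffusion coefficient vanishes at the poles. Carleman estimates adapted to this degeneracy give null controllability for linear equations and for Lipschitz nonlinearities when the order $\alpha$ of the degeneracy is less than $2$; see \cite{ACF,CMV}. Bilinear controls are considered in \cite{Flo}, and in prescribed moving domains in \cite{GLY}.

Much less is known when there is also a free boundary. For the nondegenerate Stefan problem, B\'arcena-Petisco et al.\ \cite{BFS} proved local controllability to trajectories in one dimension. Local null controllability was obtained by Geshkovski and Maity \cite{GM} in a strip with surface tension, and by L\'imaco and Yapu \cite{LY} for radial solutions. Liu \cite{Liu} combined the two difficulties and proved local null controllability for $y_t-(x^\alpha y_x)_x=1_\omega v$, $0\le\alpha<2$, with a Stefan condition. That paper asks about large data, and about degenerate free-boundary problems in higher dimensions.

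We take up large data, general targets and higher dimensions for the free boundary that occurs in the climate models themselves, namely the ice line. Its law differs from Stefan's by a sign. Near a melting Stefan front, the time integral of the temperature solves a parabolic equation whose source jumps downwards. At the ice line the source jumps upwards. As a result, rest turns out to be the exceptional target.

We work in one of two settings.
\begin{itemize}
\item[(I)] $\Omega=(-1,1)$ and $\A y=(ay_x)_x$, where $a(x)=(1-x^2)^\alpha$ and $0\le\alpha<2$, with $ay_x=0$ at $x=\pm1$.
\item[(II)] $\Omega$ is a smooth, closed, connected Riemannian manifold and $\A$ is its Laplace--Beltrami operator.
\end{itemize}
Let $T>0$, $B\ge0$ and $\lambda_\pm\in C^1(\Ob\times[0,T])$ with $\lambda_++\lambda_->0$. Let $\omega$ be a nonempty relatively open subset of $\Ob$, and write $\Gamma=\Ob\setminus\omega$. Consider
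\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-\A y+By\in\mathfrak h(y)+1_\omega v&\text{in }\Omega\times(0,T),\\[1mm]
y(0)=y_0,
\end{array}\right.
\qquad
\mathfrak h(y)=\begin{cases}\{\lambda_+\},&y>0,\\ [-\lambda_-,\lambda_+],&y=0,\\ \{-\lambda_-\},&y<0.\end{cases}
\end{equation}
Here $v$ is the control and $\{y(t)=0\}$ is the free boundary.

Budyko's model \cite{Bud,Nor} is (I) with $\alpha=1$, or (II) on the sphere. The state $y$ is the temperature measured from the freezing threshold, and
\[
\lambda_+=S\beta_w-A,\qquad \lambda_-=A-S\beta_i .
\]
Here $S>0$ is the insolation, $A+By$ is the outgoing radiation, and $\beta_i<\beta_w$ are the coalbedos with and without ice. We call a point \emph{bistable} if $\lambda_+>0$ and $\lambda_->0$ there.

Existence for this model, examples of nonuniqueness, and uniqueness of solutions that cross the threshold nondegenerately are due to D\'iaz \cite{D1} and D\'iaz and Tello \cite{DT}. D\'iaz \cite{D2} proved approximate controllability. The usual proofs of exact controllability to trajectories \cite{FZ,FI} need a locally Lipschitz nonlinearity. To our knowledge, no exact controllability result, positive or negative, was available for \eqref{eq}.

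In case (I), $\A$ is the self-adjoint operator in $L^2(\Omega)$ with domain
\[
D(\A)=\{u\in L^2(\Omega)\cap H^1_{loc}(\Omega):\ \sqrt a\,u_x\in L^2(\Omega),\ au_x\in H^1_0(\Omega)\}.
\]
We measure distances by the arc length $dr=dx/\sqrt a$, for which $\Omega$ has finite length. We write $\nabla=\partial_r$ and $\nabla^2=\partial_r^2$, while integrals and divergences refer to $dx$. In both settings, $\CC$ is the space of functions $u$ such that $u$ and $\nabla u$ are continuous on $\Ob$, with $\nabla u(\pm1)=0$ in case (I). Its norm is $\|u\|_\infty+\|\nabla u\|_\infty$.

\begin{definition}
Let $y_0\in L^2(\Omega)$ and $v\in L^2(\omega\times(0,T))$. A \emph{solution} of \eqref{eq} is a mild solution $y\in C([0,T];L^2(\Omega))$ of $y_t-\A y+By=f+1_\omega v$, $y(0)=y_0$, where $f$ is measurable and $f\in\mathfrak h(y)$ a.e. A \emph{trajectory} is a solution with $v=0$ and any initial value.
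\end{definition}

\begin{definition}
A trajectory $\bar y$ is \emph{globally reachable} if for every $y_0\in L^2(\Omega)$ there are $v\in L^\infty(\omega\times(0,T))$ and a solution of \eqref{eq} with $y(T)=\bar y(T)$.
\end{definition}

\begin{definition}
A point $x\in\Ob$ is \emph{singular} for $u\in\CC$ if $u(x)=0$ and $\nabla u(x)=0$. We say that $u$ is \emph{regular on} a set if it has no singular point there.
\end{definition}

Trajectories belong to $C((0,T];\CC)$, by Lemma \ref{lsemi} below. Our main result determines the globally reachable ones, with no hypothesis on their free boundary.

\begin{theorem}\label{t1}
In case {\rm(I)}, suppose that $\Gamma$ is a nonempty finite union of intervals of positive length, and that $\lambda_\pm>0$ on $\Gamma\times[0,T]$. Then a trajectory $\bar y$ is globally reachable if and only if there is no component of $\Gamma$ on which $\bar y(T)$ vanishes identically.

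In particular, if $\lambda_\pm>0$ on $\Ob\times[0,T]$, then every trajectory except $\bar y\equiv0$ is globally reachable, whereas no solution with $v\in L^2(\omega\times(0,T))$ and $y_0|_\Gamma\ne0$ satisfies $y(T)=0$.
\end{theorem}

Two of the three ingredients of the proof hold in every dimension.

\begin{theorem}\label{t2}
In case {\rm(I)} or {\rm(II)}, let $\bar y$ be a trajectory. No bistability is assumed.

$(i)$ If $\bar y(t_1)$ is regular on $\Gamma$ for some $t_1\in(0,T]$, then $\bar y$ is globally reachable.

$(ii)$ Suppose that $y_0\in D(\A)\cap\CC$, that $\A y_0\in L^\infty(\Omega)$, and that $y_0$ and $\bar y(T)$ are regular on $\Ob$. Then there is a bounded control for which \eqref{eq} has exactly one solution, and this solution satisfies $y(T)=\bar y(T)$.
\end{theorem}

\begin{theorem}\label{t3}
In case {\rm(I)} or {\rm(II)}, let $\mathcal O\subset\Omega$ be open and connected, and let $0\le T_1<T_2\le T$. Let $y$ be a solution of \eqref{eq}, and suppose that $\lambda_\pm>0$ and $1_\omega v=0$ on $\mathcal O\times(T_1,T_2]$. If $y(T_2)$ vanishes on a nonempty open subset of $\mathcal O$, then $y=0$ on $\mathcal O\times(T_1,T_2]$.
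\end{theorem}

With the usual annual mean data for the Earth, the polar regions are not bistable. Theorem \ref{t1} then applies only if they lie in $\omega$. For equilibria this restriction can be removed.

\begin{corollary}\label{c1}
In case {\rm(I)}, let $\lambda_\pm$ be independent of $t$, with $\lambda_->0$. Suppose that $\lambda_+>0$ on $(x_-,x_+)$ and $\lambda_+<0$ outside $[x_-,x_+]$, where $-1<x_-<x_+<1$. Then, for any $\omega$ and $T$, every stationary trajectory with $\bar y(-1)\ne0$ and $\bar y(1)\ne0$ is globally reachable.
\end{corollary}

\begin{remark}
Theorem \ref{t3} says that an open ``mushy'' region, where $y=0$, cannot be created in the bistable zone by acting from outside it. It uses no information on $\partial\mathcal O$, and it is false for the heat equation, which is null controllable.

Unique continuation for sublinear sources of this sign was studied in \cite{Rul,ST,SW} for elliptic equations. For parabolic equations, space-like unique continuation is proved in \cite{BM}, and backward uniqueness for solutions on the whole space in \cite{AB}. Those two properties are shared with the heat equation. From this literature we take the observation that the nonlinear term has a favorable sign in Carleman estimates and in monotonicity formulas. The new point is that, for small solutions, this term can replace the pseudoconvexity of the weight.
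\end{remark}

\begin{remark}
We do not obtain a full characterization when $\dim\Omega\ge2$, or when $\Gamma$ contains points that are not bistable. The undecided trajectories have a singular point in $\Gamma$ at every positive time.
\end{remark}

The proof of Theorem \ref{t1} has three parts.

1. Near a regular free boundary, the jump acts as a potential carried by a hypersurface. A Carleman estimate absorbs it, and a contraction argument gives Theorem \ref{t2}.

2. A weighted inequality for the nonlinear equation improves $|y|\le M^{-3}$ to $|y|\le(4M)^{-3}$ on a slightly smaller set. Iteration gives Theorem \ref{t3}.

3. In one dimension, a blow-up analysis, which includes the degenerate endpoints, shows that the targets allowed in Theorem \ref{t1} are regular on $\Gamma$ at almost every time near $T$. This step also uses Theorem \ref{t3}.

Section 2 contains the preliminary results. Theorems \ref{t2}, \ref{t3} and \ref{t1} are proved in Sections 3, 4 and 5. The Carleman estimates are derived in Section 6, and the properties of the semigroup in the appendix.

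\section{Some results for the linear and the multivalued equations}

Multiplying $y$, $v$ and $\lambda_\pm$ by $e^{Bt}$, we may assume that $B=0$. We do so everywhere except in the proof of Corollary \ref{c1}. Set
\[
\LL=\partial_t-\A,\qquad h(y)=\lambda_+1_{\{y>0\}}-\lambda_-1_{\{y<0\}},\qquad F(y)=yh(y)=\lambda_+y^++\lambda_-y^-.
\]
On an open cylinder where $\LL y$ is bounded, the interior estimates \cite{LSU} give $y\in W^{2,1}_{p,loc}$ for all $p<\infty$, up to the final time. In particular $\LL y=0$ a.e.\ on $\{y=0\}$. Thus a solution satisfies $\LL y=h(y)$ a.e.\ on every open cylinder where the control vanishes.

\subsection{Well-posedness and compactness}

Write $\G f(t)=\int_0^te^{(t-t')\A}f(t')\,dt'$. A source given on a subinterval of $(0,T)$ is extended by zero. The following lemma is proved in the appendix.

\begin{lemma}\label{lsemi}
$(i)$ For $0<t\le T$, $e^{t\A}$ is bounded from $L^2(\Omega)$ to $\CC$, and $\|e^{t\A}f\|_{\CC}\le Ct^{-3/4}\|f\|_\infty$.

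$(ii)$ If $f_n\to f$ weakly-$*$ in $L^\infty(\Omega\times(0,T))$, then $\G f_n\to\G f$ in $C([0,T];\CC)$.

$(iii)$ If $f$ is bounded, nonnegative and not a.e.\ zero on $\Omega\times(0,t)$, then $\G f(t)>0$ on $\Ob$.

$(iv)$ In case {\rm(I)}, the smooth functions that are constant near each endpoint form a core for $\A$.
\end{lemma}

For a compact set $E\subset\Ob$ and a bounded function $g$, we also consider
\begin{equation}\label{aux}
\LL y\in 1_E\,\mathfrak h(y)+g .
\end{equation}
The selections of $\mathfrak h$ are uniformly bounded. So, by Lemma \ref{lsemi}$(ii)$, if the initial values converge in $L^2$ and the sources $g$ converge in $L^\infty$, then along a subsequence the Duhamel terms converge in $C([0,T];\CC)$. The limit is a solution, because the weak limit of the selections lies in $[-\lambda_-,\lambda_+]$ and has the right value wherever the limit state is nonzero. The same argument, applied to Lipschitz approximations of $\mathfrak h$, gives a solution of \eqref{aux} for every initial value in $L^2(\Omega)$.

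\subsection{Regular free boundaries and uniqueness}

For two functions $u_1,u_2$, let $V=|1_{\{u_1>0\}}-1_{\{u_2>0\}}|/|u_1-u_2|$, with $V=0$ where $u_1=u_2$.

\begin{lemma}\label{ltrace}
Let $u_*\in\CC$ be regular on $E$. There are $\delta,C>0$ and a compact set $K\subset\Omega$ with the following properties, where $\mathcal U=\{u:\|u-u_*\|_{\CC}\le3\delta\}$.

$(i)$ Every $u\in\mathcal U$ is regular on $E$. For $u_1,u_2\in\mathcal U$, $f\in H^1_{loc}(\Omega)$ and $\tau\ge1$,
\begin{equation}\label{trace}
\int_EVf^2\le C\int_K\big(\tau f^2+\tau^{-1}|\nabla f|^2\big).
\end{equation}

$(ii)$ Let $y_1,y_2$ solve \eqref{aux} with the same initial value and with sources $g_1\le g_2$. Then $y_1\le y_2$ as long as both remain in $\mathcal U$.
\end{lemma}

\begin{proof}
$(i)$ The set $E\cap\{u_*=0\}$ is compact in $\Omega$, and $\nabla u_*\neq0$ on it. Choose a smooth vector field $X_0$ with $X_0\cdot\nabla u_*\ge2$ in a neighborhood of this set. Let $X=\zeta X_0$, where $\zeta\ge0$ is a cut-off supported in that neighborhood and equal to $1$ near the set. Put $K=\supp\zeta$. If $\delta$ is small, every $u\in\mathcal U$ satisfies $X\cdot\nabla u\ge0$ everywhere and $X\cdot\nabla u\ge1$ on $E\cap\{|u|\le\delta\}$.

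Let $\Theta_\eps$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eps,\infty)$, with $\eps<\delta$. For $u\in\mathcal U$,
\[
\int_E\Theta_\eps'(u)f^2\le\int f^2X\cdot\nabla\big(\Theta_\eps(u)\big)=-\int\Theta_\eps(u)\operatorname{div}(f^2X)\le C\int_K\big(f^2+|f||\nabla f|\big).
\]
The set $\mathcal U$ is convex, and $V\le\liminf_{\eps\to0}\int_0^1\Theta'_\eps(u_2+\vartheta(u_1-u_2))\,d\vartheta$. Fatou's lemma gives \eqref{trace}.

$(ii)$ Functions in $\mathcal U$ are nonzero a.e.\ on $E$. Testing with $f=(y_1-y_2)^+$ therefore gives
\[
\frac12\frac d{dt}\|f\|_2^2+\|\nabla f\|_2^2\le C\int_EVf^2 .
\]
Apply \eqref{trace} with $\tau$ large, and then Gronwall's inequality.
\end{proof}

Two solutions with the same data differ by a Duhamel term, which is continuous in $\CC$. Hence Lemma \ref{ltrace} and a continuation argument give the following version of the uniqueness theorem of \cite{D1}.

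\begin{corollary}\label{cuniq}
Let $y\in C([t_0,t_1];\CC)$ solve \eqref{aux} and be regular on $E$ at all times. Then $y$ is the only solution with source $g$ and initial value $y(t_0)$.
\end{corollary}

For generic controls, uniqueness persists through singular times.

\begin{lemma}\label{lgen}
Let $y_0$ be as in Theorem \ref{t2}$(ii)$, let $0<T'\le T$, and let $v$ be bounded. For all but countably many $\mu\in\mathbb R$, problem \eqref{eq} with control $v+\mu$ has only one solution on $[0,T']$.
\end{lemma}

\begin{proof}
Let $y_1,y_2$ be any solutions for $\mu_1<\mu_2$. They are continuous in $\CC$ at $t=0$, since $e^{t\A}y_0=y_0+\G(\A y_0)(t)$. By Lemma \ref{ltrace} with $E=\Ob$, we have $y_1\le y_2$ on a maximal interval $[0,t^*]$ with $t^*>0$.

On this interval, $f=\LL(y_2-y_1)$ is nonnegative where $y_1<y_2$, because $\mathfrak h$ is monotone. It vanishes a.e.\ where $y_1=y_2$. It is not a.e.\ zero: otherwise $y_1=y_2$, and since these functions are nonzero a.e.\ for small $t$, we would have $f=(\mu_2-\mu_1)1_\omega$ for such $t$. By Lemma \ref{lsemi}$(iii)$, $y_2(t^*)>y_1(t^*)$ on $\Ob$. Thus $t^*=T'$.

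For a fixed point $(x,t)$, the sets of values $y(x,t)$ of the solutions belonging to different $\mu$ are therefore ordered. All but countably many of these sets are singletons. Now let $(x,t)$ range over a countable dense set.
\end{proof}

\subsection{Carleman estimates}

The two estimates below are proved in Section 6. Given smooth functions $\phi$ and $\Lambda$ of $(x,t)$, define
\[
\mathcal Q=\tfrac12\phi_{tt}+2\nabla\phi\cdot\nabla\phi_t+2\nabla^2\phi(\nabla\phi,\nabla\phi)-\Lambda\big(\phi_t+|\nabla\phi|^2\big)-\tfrac12\A(\A\phi+\Lambda)-\tfrac12\Lambda^2 .
\]
For $C^1$ functions $\kappa_\pm\ge0$, define $h_\kappa$ and $F_\kappa$ as $h$ and $F$, with $\kappa_\pm$ in place of $\lambda_\pm$.

\begin{lemma}\label{lweight}
Let $u\in W^{2,1}_2(\Omega\times(t',t''))$ have compact support in $\Omega\times[t',t'']$, with $u(t')=u(t'')=0$. Suppose that
\begin{equation}\label{kap}
|\partial_t\kappa_\pm+2\nabla\phi\cdot\nabla\kappa_\pm|\le(C_0+|\nabla\phi|^2)\kappa_\pm\quad\text{on }\supp u .
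\end{equation}
Then $w=e^\phi u$ satisfies
\begin{equation}\label{star}
\begin{split}
\frac12\iint e^{2\phi}|\LL u-h_\kappa(u)|^2\ge{}&\iint\Big(2\nabla^2\phi(\nabla w,\nabla w)+\Lambda|\nabla w|^2+\mathcal Qw^2\Big)\\
&+\iint e^{2\phi}\big(\phi_t+|\nabla\phi|^2+\A\phi-\Lambda-C_0\big)F_\kappa(u).
\end{split}
\end{equation}
\end{lemma}

On a compact set where $\lambda_\pm>0$, condition \eqref{kap} holds for $\kappa_\pm=\lambda_\pm$ with $C_0$ independent of $\phi$.

We call a pair $(\psi,\Lambda_0)$ \emph{pseudoconvex} on a set if, for some $c>0$ and all tangent vectors $\xi$,
\begin{equation}\label{pc}
2\nabla^2\psi(\xi,\xi)+\Lambda_0|\xi|^2\ge c|\xi|^2,\qquad 2\nabla^2\psi(\nabla\psi,\nabla\psi)-\Lambda_0|\nabla\psi|^2\ge c|\nabla\psi|^2
\end{equation}
on that set. If $\nabla q\ne0$ on a compact set, then $(e^{\mu q},\mu^{3/2}e^{\mu q})$ is pseudoconvex there for large $\mu$. This follows from $\nabla^2e^{\mu q}=e^{\mu q}(\mu^2\nabla q\otimes\nabla q+\mu\nabla^2q)$.

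Fix $0\le t_0<t_1\le T$, a small ball $\omega_0\Subset\omega\cap\Omega$, a compact set $K\subset\Omega$, and a compact neighborhood $K'\subset\Omega$ of $K$. Let $\mathcal D$ consist of the smooth functions on $\Ob\times[t_0,t_1]$ which, in case (I), are independent of $x$ near each endpoint. Write $\LL^*=-\partial_t-\A$.

\begin{theorem}\label{tcarl}
There are $s_0,C>0$ and a function $\psi\in\CC\cap C^\infty(\Omega)$, $\psi<0$, with the following property. For $s\ge s_0$, put $\tau=s\,((t-t_0)(t_1-t))^{-2}\ge1$ and $\phi=\tau\psi$. Then every $\varphi\in\mathcal D$ that vanishes on $\omega_0\times[t_0,t_1]$ satisfies
\[
\mathcal N(\varphi)^2:=\iint e^{2\phi}\big(\tau|\nabla\varphi|^2+\tau^2\varphi^2+\tau^31_{K'}\varphi^2\big)\le C\iint e^{2\phi}|\LL^*\varphi|^2 .
\]
\end{theorem}

\subsection{Controllability of the linear equation}

On $\Omega\times(t_0,t_1)$, define
\[
[z]^2=\iint e^{-2\phi}\big(z^2+\tau^{-2}1_K|\nabla z|^2\big),\qquad [f]_*=\sup\Big\{\iint f\varphi:\ \varphi\in\mathcal D,\ \mathcal N(\varphi)\le1\Big\}.
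\]
The next result follows the duality method of \cite{FI,IY}.

\begin{proposition}\label{plin}
There is a linear map $\mathcal R$, defined on the bounded functions $f$ with $[f]_*<\infty$, such that $z=\mathcal Rf$ is a mild solution with bounded source $\LL z$ and
\[
z(t_0)=z(t_1)=0,\qquad \LL z=f\ \text{ on }\Gamma,\qquad [z]\le C[f]_*,\qquad\|\LL z\|_\infty\le C\big(\|f\|_\infty+[f]_*\big).
\]
The constant $C$ is independent of $s\ge s_0$.
\end{proposition}

\begin{proof}
Theorem \ref{tcarl} and the Riesz theorem give $\tilde z$, depending linearly on $f$, such that $\|e^{-\phi}\tilde z\|_2\le C[f]_*$ and
\begin{equation}\label{dual}
\iint\tilde z\,\LL^*\varphi=\iint f\varphi\qquad\text{for all $\varphi\in\mathcal D$ that vanish on $\omega_0$.}
\end{equation}
Extended by zero in time, $\tilde z$ solves $\LL\tilde z=f$ in $(\Omega\setminus\overline{\omega_0})\times\mathbb R$. By interior estimates, $|\tilde z|+|\nabla\tilde z|\le C(\|f\|_\infty+[f]_*)$ over each compact subset of $\Omega\setminus\overline{\omega_0}$.

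Take $\chi\in C_c^\infty(\omega\cap\Omega)$ equal to $1$ near $\overline{\omega_0}$, and set $z=(1-\chi)\tilde z$. Applying \eqref{dual} to $(1-\chi)\varphi$, we get $\iint z\LL^*\varphi=\iint f_1\varphi$ for all $\varphi\in\mathcal D$, where
\[
f_1=(1-\chi)f+2\nabla\chi\cdot\nabla\tilde z+(\A\chi)\tilde z .
\]
By Lemma \ref{lsemi}$(iv)$, this extends to products of a smooth function of $t$ and an eigenfunction of $\A$. Hence $z$ is the mild solution with source $f_1$, and it vanishes at $t_0$ and $t_1$.

It remains to estimate the gradient. Take a cut-off $\zeta$ supported in $K'\setminus\overline{\omega_0}$ and equal to $1$ on $K\cap\supp(1-\chi)$. Take cut-offs $\eta_n\in C_c^\infty(t_0,t_1)$ with $\eta_n\uparrow1$ and $|\eta_n'|\le C\tau$. Test $\LL\tilde z=f$ with $\varphi=\eta_n^2\zeta^2\tau^{-2}e^{-2\phi}\tilde z$, and write $Y=\|\eta_n\zeta\tau^{-1}e^{-\phi}\nabla\tilde z\|_2$. Since $|\nabla\phi|\le C\tau$ and $|\tau'|\le C\tau^2$, we obtain
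\[
Y^2\le C\|e^{-\phi}\tilde z\|_2^2+C[f]_*\,\mathcal N(\varphi),\qquad \mathcal N(\varphi)\le C\big(Y+\|e^{-\phi}\tilde z\|_2\big).
\]
Thus $Y\le C[f]_*$. Let $n\to\infty$.
\end{proof}

In particular, the linear equation is null controllable on any time interval by bounded controls. Indeed, given $z_0\in L^2(\Omega)$, let $z^1=e^{(t-t_0)\A}z_0$, and let $\eta(t)$ be smooth, equal to $1$ near $t_0$ and to $0$ near $t_1$. Then $\eta z^1-\mathcal R(\eta'z^1)$ joins $z_0$ to $0$, and its source is bounded and vanishes on $\Gamma$.

\section{Proof of Theorem \ref{t2}}

Take $E=\Gamma$ in case $(i)$. In case $(ii)$ take $E=\Ob$ and $t_1=T$. Let $\delta$, $K$ and $\mathcal U$ be given by Lemma \ref{ltrace} for $u_*=\bar y(t_1)$. Fix $t_0\in(0,t_1)$ such that $\|\bar y(t)-u_*\|_{\CC}\le\delta$ on $[t_0,t_1]$.

\medskip\noindent{\bf Step 1. Approaching the target.} For $0<\eps<t_0$, we construct a bounded control and a solution $y^\eps$ of \eqref{eq} on $[0,t_0]$ such that
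\begin{equation}\label{near}
\sup_{t_0\le t\le T}\big\|e^{(t-t_0)\A}(y^\eps-\bar y)(t_0)\big\|_{\CC}\le C\eps^{1/4}.
\end{equation}
Follow any solution with a constant control up to time $t_0-\eps$. On $(t_0-\eps,t_0)$, use a bounded control that drives $(y^\eps-\bar y)(t_0-\eps)$ to zero for the linear equation. For every continuation of the solution, $(y^\eps-\bar y)(t_0)$ is then the Duhamel integral over $(t_0-\eps,t_0)$ of the difference of two selections of $\mathfrak h$. So \eqref{near} follows from Lemma \ref{lsemi}$(i)$.

In case $(ii)$, use Lemma \ref{lgen} to choose the constant so that the solution on $[0,t_0-\eps]$ is unique. Let $v$ be the resulting control on $(0,t_0)$. Every solution for $v$ satisfies \eqref{near}. By Lemma \ref{lgen} again, there are $\mu_j\to0$ such that $v+\mu_j$ has a unique solution on $[0,t_0]$. Along a subsequence, their sources converge weakly-$*$ to that of a solution for $v$. By Lemma \ref{lsemi}$(ii)$, one of them satisfies \eqref{near} with $2C$ in place of $C$. Thus in case $(ii)$ we may assume that $y^\eps$ is the only solution for its control.

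\medskip\noindent{\bf Step 2. An approximate solution.} Continue $y^\eps$ to $[t_0,t_1]$ as a solution of \eqref{aux} with $g=(1-1_E)\LL\bar y$. The function $\bar y$ solves the same problem. By \eqref{near}, compactness and Corollary \ref{cuniq}, $y^\eps\to\bar y$ in $C([t_0,t_1];\CC)$ as $\eps\to0$.

Fix a smooth $\eta:[t_0,t_1]\to[0,1]$, equal to $1$ near $t_0$ and to $0$ near $t_1$, and put
\[
\hat y=\bar y+\eta(y^\eps-\bar y),\qquad f_\eps=1_E\big(h(\hat y)-\LL\hat y\big).
\]
For small $\eps$ we have $\|\hat y(t)-u_*\|_{\CC}\le2\delta$, and a.e.\ on $E$,
\[
f_\eps=h(\hat y)-\eta h(y^\eps)-(1-\eta)h(\bar y)-\eta'(y^\eps-\bar y).
\]
So $f_\eps$ is uniformly bounded and is supported in a fixed compact subinterval of $(t_0,t_1)$. It tends to $0$ a.e., because $\bar y\neq0$ a.e.\ on $E$. Hence $[f_\eps]_*\to0$ for each fixed $s$.

\medskip\noindent{\bf Step 3. The fixed point.} Suppose that $\hat y+z_1$ and $\hat y+z_2$ take values in $\mathcal U$, and let $z=z_1-z_2$. Apply \eqref{trace} at each time to $e^{-\phi}z$ and to $e^\phi\varphi$. This gives
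\begin{align*}
\Big|\iint1_E\big(h(\hat y+z_1)-h(\hat y+z_2)\big)\varphi\Big|
&\le C\Big(\iint1_EV\tau^{-1}e^{-2\phi}z^2\Big)^{1/2}\Big(\iint1_EV\tau e^{2\phi}\varphi^2\Big)^{1/2}\\
&\le C[z]\Big(\iint1_Ke^{2\phi}\big(\tau^2\varphi^2+|\nabla\varphi|^2\big)\Big)^{1/2}\\
&\le Cs^{-1/2}[z]\,\mathcal N(\varphi).
\end{align*}
Define
\[
\Phi(z)=\mathcal R\Big(f_\eps+1_E\big(h(\hat y+z)-h(\hat y)\big)\Big).
\]
We fix $s$, independently of $\eps$, so large that $[\Phi(z_1)-\Phi(z_2)]\le\frac12[z_1-z_2]$. If $\hat y+z$ takes values in $\mathcal U$, $[z]\le1$ and $\eps$ is small, then Proposition \ref{plin} gives $\|\LL\Phi(z)\|_\infty\le C_1$, with $C_1$ independent of $z$ and $\eps$.

Let $\mathcal K$ be the set of mild solutions on $[t_0,t_1]$ with $z(t_0)=0$ and $\|\LL z\|_\infty\le C_1$. It is compact in $C([t_0,t_1];\CC)$ by Lemma \ref{lsemi}$(ii)$. Since $\|z\|_2\le[z]$, there is $\rho\in(0,1]$ such that every element of
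\[
\mathcal K_\rho=\{z\in\mathcal K:[z]\le\rho\}
\]
has norm at most $\delta$ in $C([t_0,t_1];\CC)$. The set $\mathcal K_\rho$ is complete for $[\,\cdot\,]$. Choose $\eps$ so small that $[\mathcal Rf_\eps]\le\rho/2$. Then $\Phi$ is a contraction of $\mathcal K_\rho$ into itself, and it has a fixed point $z$.

The function $y=\hat y+z$ satisfies $y(t_0)=y^\eps(t_0)$ and $y(t_1)=\bar y(t_1)$. Its source $\LL y$ is bounded, and $\LL y=h(y)\in\mathfrak h(y)$ a.e.\ on $\Gamma$. On $\omega$, define $v$ as the difference between $\LL y$ and any selection of $\mathfrak h(y)$. Using $y^\eps$ on $[0,t_0]$, $y$ on $[t_0,t_1]$ and $\bar y$ on $[t_1,T]$ proves $(i)$.

In case $(ii)$, the solution is unique on $[0,t_0]$ by Step 1, and on $[t_0,T]$ by Corollary \ref{cuniq}. \qed

\section{Proof of Theorem \ref{t3} (local backward uniqueness)}

In $\mathcal O\times(T_1,T_2]$ we have $\LL y=h(y)$. Locally, $F(y)$ is comparable to $|y|$, $\nabla y$ is bounded, and $y$ is H\"older continuous in $t$ with every exponent less than $1$. In particular, if $Q_\rho=B_\rho(x)\times(t-\rho^2,t]$ lies in a fixed compact subset of $\mathcal O\times(T_1,T_2]$, then
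\begin{equation}\label{mean}
|y(x,t)|\le C\rho+C\rho^{-\dim\Omega-2}\iint_{Q_\rho}|y| .
\end{equation}
In Steps 1 and 2, let $t_0\in(T_1,T_2]$, and suppose that $y(t_0)=0$ in a small ball $\mathcal B\Subset\mathcal O$ centered at $x_0$.

\medskip\noindent{\bf Step 1. Vanishing to infinite order.} Put $\vartheta=t_0-t+\eps$ with $\eps>0$ small. For $\mathcal B'\Subset\mathcal B$ and an integer $n\ge1$, let
\[
I_n(\mathcal B')=\sup_\eps\int_{t'}^{t_0}\!\!\int_{\mathcal B'}\big(\vartheta^{-n-1}y^2+\vartheta^{-n}|y|\big),
\]
where $t'<t_0$ is fixed and close to $t_0$. Since $|y|\le C(t_0-t)^{3/4}$ on $\mathcal B$, $I_1$ is finite.

Assume that $I_n(\mathcal B')$ is finite for every $\mathcal B'$. Test the equation with $\vartheta^{-n}\zeta^2y$, where $0\le\zeta\in C_c^\infty(\mathcal B)$. This bounds $\iint\zeta^2\vartheta^{-n}|\nabla y|^2$ uniformly in $\eps$.

Next apply Lemma \ref{lweight} with
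\[
u=\zeta(x)\eta(t)y,\qquad \kappa_\pm=\zeta\lambda_\pm,\qquad\phi=-\tfrac n2\log\vartheta,\qquad\Lambda=0,
\]
where $\eta\ge0$ vanishes at $t'$ and equals $1$ near $t_0$. Since $\nabla\phi=0$, \eqref{kap} holds with $C_0$ depending only on $\lambda_\pm$. We may thus assume that $\phi_t\ge2C_0$, by the choice of $t'$. Moreover, $\mathcal Q=n/(4\vartheta^2)$. Near $t_0$ we have $\LL u-h_\kappa(u)=-2\nabla\zeta\cdot\nabla y-(\A\zeta)y$, and elsewhere this expression is bounded. Hence
\[
\iint\zeta^2\big(\vartheta^{-n-2}y^2+\vartheta^{-n-1}|y|\big)\le C+C\int_{t'}^{t_0}\!\!\int_{\supp\zeta}\vartheta^{-n}\big(y^2+|\nabla y|^2\big),
\]
with $C$ independent of $\eps$. So $I_{n+1}$ is finite for every $\mathcal B'$.

By induction, and by \eqref{mean} with $\rho=(t_0-t)^m$, we obtain for every $m$
\begin{equation}\label{flat}
|y(x,t)|\le C_m(t_0-t)^m\qquad\text{for $(x,t)$ near $(x_0,t_0)$, $t\le t_0$}.
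\end{equation}

\medskip\noindent{\bf Step 2. Vanishing in a backward neighborhood.} Let $\psi=\nu(t-t_0)-\dist(x,x_0)^2$. Choose first a constant $\Lambda_0$, and then $\nu>0$, such that on $\mathcal B$
\[
2\nabla^2\psi(\xi,\xi)+\Lambda_0|\xi|^2\ge0,\qquad \nu+\A\psi-\Lambda_0\ge2 .
\]
We use \eqref{star} with $\phi=M\psi$, $\Lambda=M\Lambda_0$ and $\kappa_\pm=\lambda_\pm$, for large $M$. For this weight we only have $\mathcal Q\ge-CM^3$. However, the coefficient of $F(u)$ is at least $M$, and $F(u)\ge c|u|$. Therefore
\begin{equation}\label{small}
\iint e^{2M\psi}|u|\le\iint e^{2M\psi}|\LL u-h(u)|^2\qquad\text{whenever }|u|\le M^{-3},
\end{equation}
for $u$ as in Lemma \ref{lweight} and supported in $\mathcal B\times[t',t_0]$.

Put $U(\ell)=\{t\le t_0,\ \psi\ge-\ell\}$, and fix $\ell_0>0$ with $U(2\ell_0)\subset\mathcal B\times(t',t_0]$. We claim that there is $M_0$ such that, for $M\ge M_0$ and $3M^{-1/2}\le\ell\le\ell_0$,
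\begin{equation}\label{iter}
|y|\le M^{-3}\ \text{ on }U(\ell)\quad\Longrightarrow\quad|y|\le(4M)^{-3}\ \text{ on }U(\ell-3M^{-1/2}).
\end{equation}

Write $\gamma=M^{-1/2}$, and take $u=\chi((\psi+\ell)/\gamma)\,y$. Here $\chi:\mathbb R\to[0,1]$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $u(t_0)=0$ and $|u|\le M^{-3}$. The function $\LL u-h(u)$ is bounded by $CM$ and vanishes where $\psi>-\ell+\gamma$. So \eqref{small} gives
\[
\iint_{U(\ell-2\gamma)}|y|\le CM^2e^{-2\sqrt M}.
\]
For large $M$ and $\rho=M^{-4}$, the cylinder $Q_\rho$ at any point of $U(\ell-3\gamma)$ lies in $U(\ell-2\gamma)$. Now \eqref{mean} proves \eqref{iter}.

By \eqref{flat} with $m=7$, the hypothesis of \eqref{iter} holds for $\ell=7M^{-1/2}$ when $M$ is large. Apply \eqref{iter} successively with $M,4M,16M,\dots$. The total loss in $\ell$ is $6M^{-1/2}$. Hence $y=0$ on $U(M^{-1/2})$, which is a neighborhood of $(x_0,t_0)$ in $\{t\le t_0\}$.

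\medskip\noindent{\bf Step 3. Propagation in space.} This step is of the same kind as \cite{BM,Rul}. Let $P\in\mathcal O\times(T_1,T_2)$. Let $q$ be smooth, with $q(P)=0$ and with nonzero spatial gradient at $P$. Suppose that $y=0$ on $\{q>0\}$ near $P$. We show that $y=0$ near $P$.

In local coordinates, let $\psi=\exp\big(\mu(q-|(x,t)-P|^2)\big)$ and $\Lambda_0=\mu^{3/2}\psi$. For large $\mu$, this pair is pseudoconvex near $P$. Take $\phi=M\psi$ and $\Lambda=M\Lambda_0$ in \eqref{star}. For large $M$, we have $\mathcal Q\ge cM^3$, and the coefficient of $F(u)$ is positive. Thus
\[
M^3\iint e^{2M\psi}u^2\le C\iint e^{2M\psi}|\LL u-h(u)|^2 .
\]
Take $u=\chi y$, where $\chi$ is a cut-off equal to $1$ near $P$. On the support of $\LL u-h(u)$ we have $\psi\le1-c'$ for some $c'>0$, whereas $\psi(P)=1$. Letting $M\to\infty$ gives $y=0$ near $P$.

It follows that each slice $\mathcal O\times\{t_*\}$, $T_1<t_*<T_2$, is either contained in $\supp y$ or disjoint from it. Otherwise, choose $(x_*,t_*)\notin\supp y$ close to a point of the slice that lies in $\supp y$. Consider the ellipsoids $\rho^{-2}|x-x_*|^2+\eps^{-2}(t-t_*)^2\le1$ with $\eps$ small and fixed, and increase $\rho$ until they first meet $\supp y$. At a contact point we have $x\ne x_*$, which contradicts what was just proved.

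\medskip\noindent{\bf Conclusion.} Steps 1--3 with $t_0=T_2$ show that $y=0$ on $\mathcal O\times(t_*,T_2]$ for some $t_*<T_2$. Take the smallest such $t_*\ge T_1$. If $t_*>T_1$, then $y(t_*)=0$ on $\mathcal O$ by continuity. Steps 1--3 with $t_0=t_*$ then contradict the minimality of $t_*$. \qed

\section{Proof of Theorem \ref{t1}}

In this section we are in case (I). We call $(x,t)$ singular if $x$ is singular for the state at time $t$.

\subsection{A property of singular points}

\begin{proposition}\label{pblow}
Let $y$ be a trajectory, and let $(x_0,t_0)\in\Ob\times(0,T]$ be a singular point with $\lambda_\pm(x_0,t_0)>0$. Suppose that there are singular points $(x_n,t_n)$ with
\[
t_n<t_0,\qquad t_n\to t_0,\qquad\dist(x_n,x_0)^2=o(t_0-t_n).
\]
Then $y(t_0)$ vanishes in a neighborhood of $x_0$.
\end{proposition}

The proof uses the similarity variables of Giga and Kohn \cite{GK}, and monotonicity formulas of the type introduced by Weiss \cite{Wei}. A family of such formulas was used for the elliptic equation in \cite{ST}.

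We also need a local estimate. Let $k\ge1$, and let $u$ be a finite energy solution of
\[
u_t-u_{rr}-\frac{k-1}ru_r=f\qquad\text{in }(0,2)\times(-2,2),
\]
with zero flux at $r=0$. Then $u$ and $u_r$ are bounded in a H\"older norm on $[0,1]\times[-1,1]$ by $C(\|u\|_{L^2(r^{k-1}drdt)}+\|f\|_\infty)$. This is a special case of the Schauder estimates in \cite{AFV}. Away from $r=0$ it is classical.

\begin{proof}[Proof of Proposition \ref{pblow}]
If $|x_0|<1$, let $r$ be the signed distance from $x_0$, and put $k=1$ and $\mathcal I=\mathbb R$. If $x_0=\pm1$, let $r$ be the distance from $x_0$, and put $k=2/(2-\alpha)$ and $\mathcal I=(0,\infty)$. In both cases
\[
\A=\partial_r^2+\Big(\frac{k-1}r+b(r)\Big)\partial_r
\]
with $b$ bounded near $0$. Indeed, at an endpoint, $r\,\partial_r\log\sqrt a$ is a smooth function of $1-|x|=O(r^k)$, with value $k-1$ at $0$.

Let $u=\zeta(r)y$, where $0\le\zeta\le1$, $\zeta=1$ for $|r|\le r_0$ and $\zeta=0$ for $|r|\ge2r_0$. Then
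\[
u_t-u_{rr}-\frac{k-1}ru_r=h(u)+g,\qquad|g|\le C|u_r|+C_{r_0}1_{\{r_0\le|r|\le2r_0\}} .
\]
In particular, $h(u)+g$ is bounded. For $\sigma\ge\sigma_0$, set $Z(\xi,\sigma)=e^\sigma u(e^{-\sigma/2}\xi,\,t_0-e^{-\sigma})$. We take $r_0$ small and $\sigma_0$ large, so that $\lambda_\pm\ge c>0$ on the support of $u$ and $\|u\|_\infty$ is as small as Step 4 requires. Keeping the names $h$ and $g$ in the new variables, we have
\begin{equation}\label{Z}
Z_\sigma=\mathcal MZ+h+g,\qquad\mathcal M=\partial_\xi^2+\Big(\frac{k-1}\xi-\frac\xi2\Big)\partial_\xi+1 .
\end{equation}

Norms and scalar products now refer to the measure $dG=|\xi|^{k-1}e^{-\xi^2/4}d\xi$ on $\mathcal I$. The operator $\mathcal M$ is self-adjoint, and its eigenfunctions are Hermite polynomials or Laguerre polynomials in $\xi^2/4$. Its form domain is compactly embedded in $L^2(dG)$. Its nonnegative eigenvalues are $1$, $1/2$ and $0$, with eigenfunctions $1$, $\xi$ and $\xi^2-2k$. The eigenvalue $1/2$ is absent at an endpoint.

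Define
\[
H=\|Z\|^2,\qquad D=\|Z_\xi\|^2,\qquad J=\langle h,Z\rangle,\qquad U=D+J,\qquad\mathcal E=\tfrac12D-\tfrac12H-J .
\]
Note that $J=\int(\lambda_+Z^++\lambda_-Z^-)\,dG$ is comparable to $\|Z\|_{L^1(dG)}$. By maximal regularity in $L^2$, we may test \eqref{Z} with $Z$ and with $Z_\sigma$. This gives
\begin{align}
\tfrac12H'&=-D+H+J+\langle g,Z\rangle=-2\mathcal E-J+\langle g,Z\rangle,\label{H}\\
\mathcal E'&=-\|Z_\sigma\|^2+\langle g,Z_\sigma\rangle-J_1 .\label{E}
\end{align}
Here $J_1$ comes from differentiating the coefficients $\lambda_\pm$. With $r=e^{-\sigma/2}\xi$,
\begin{equation}\label{err}
|J_1|\le C\int(|r|+e^{-\sigma})|Z|\,dG,\qquad\|g\|^2\le Ce^{-\sigma}D+C_{r_0}\exp(-c_{r_0}e^\sigma).
\end{equation}
We write $\varpi$ for any function that is $O(e^{-N\sigma})$ for every $N$. Since $|Z|\le Ce^\sigma$, the region $|\xi|>e^{\sigma/4}$ contributes $\varpi$ to $J_1$. Hence
\begin{equation}\label{E2}
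\mathcal E'\le-\tfrac12\|Z_\sigma\|^2+Ce^{-\sigma/4}U+\varpi .
\end{equation}

\medskip\noindent{\bf Step 1. Bounds on $Z$.} Project \eqref{Z} onto the eigenspaces of $\mathcal M$. Since $h+g$ is bounded, the part of $Z$ belonging to the negative spectrum is bounded in the form norm. The coefficients of $1$ and $\xi$ have the form $c_0e^\sigma+O(1)$ and $c_1e^{\sigma/2}+O(1)$. They are constant multiples of $\langle Z,1\rangle$ and $\langle Z_\xi,1\rangle$.

Because $(x_0,t_0)$ is singular, $e^{-\sigma}Z=u$ and $e^{-\sigma/2}Z_\xi=u_r$ tend to zero boundedly and pointwise in $\xi$. So $c_0=c_1=0$, and
\[
Z=c_2(\sigma)(\xi^2-2k)+Z^1,\qquad|c_2'|+\|Z^1\|+\|Z^1_\xi\|\le C .
\]
In particular, $H+U\le C\sigma^2$.

The function $Z^1_\sigma-\mathcal MZ^1$ is bounded on bounded sets of $\xi$. Undo the similarity transformation on $\sigma$-intervals of fixed length and apply the local estimate. This shows that $Z^1$ and $Z^1_\xi$ are bounded in a H\"older norm on such sets, uniformly for large $\sigma$.

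The points $(x_n,t_n)$ become points $(\xi_n,\sigma_n)$ with $\xi_n\to0$ and $\sigma_n\to\infty$, at which $Z=Z_\xi=0$. It follows that $c_2(\sigma_n)$ is bounded, and so is $\mathcal E(\sigma_n)$. By \eqref{E2}, $\int^\infty\|Z_\sigma\|^2d\sigma<\infty$.

\medskip\noindent{\bf Step 2. The blow-up limit is zero.} Along a subsequence, the functions $Z(\xi,\sigma_n+\sigma)$, $|\sigma|\le1$, converge locally uniformly together with their $\xi$-derivatives. The limit $W$ is independent of $\sigma$, and $W(0)=W'(0)=0$. Since $g\to0$ locally uniformly, $\mathcal MW+h_\infty=0$, where $h_\infty$ is bounded and equals $\pm\lambda_\pm(x_0,t_0)$ on $\{\pm W>0\}$. Put
\[
\mathfrak e=\tfrac12(W')^2+\tfrac12W^2+\lambda_+(x_0,t_0)W^++\lambda_-(x_0,t_0)W^- .
\]
As $W'=0$ a.e.\ on $\{W=0\}$, for a.e.\ $\xi>0$ we have
\[
\mathfrak e'=\Big(\frac\xi2-\frac{k-1}\xi\Big)(W')^2\le\xi\,\mathfrak e .
\]
Since $\mathfrak e(0)=0$, we get $W=0$ for $\xi>0$. The same argument applies to $\xi<0$ when $\mathcal I=\mathbb R$.

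By the compact embedding, $H(\sigma_n)\to0$ and $J(\sigma_n)\to0$. Thus $\liminf\mathcal E(\sigma_n)\ge0$, and \eqref{E2} yields
\begin{equation}\label{low}
\mathcal E(\sigma)\ge-\varrho(\sigma),\qquad\varrho(\sigma)=C\int_\sigma^\infty e^{-\sigma'/4}U(\sigma')\,d\sigma'+\varpi(\sigma).
\end{equation}

\medskip\noindent{\bf Step 3. Decay faster than any exponential.} By \eqref{H} and \eqref{low}, $\frac12H'\le2\varrho+\|g\|H^{1/2}$, and the right side is integrable. Since $H(\sigma_n)\to0$, we get $H\to0$ and $J\to0$ as $\sigma\to\infty$.

The compact embedding also gives $H\le\eps D+C_\eps J^2$ for every $\eps>0$. Therefore
\begin{equation}\label{HU}
H\le o(1)\,U\qquad\text{as }\sigma\to\infty .
\end{equation}
From \eqref{low} we have $2J\le D+2\varrho$, and hence $-D+J\le-\frac13U+\frac43\varrho$. Inserting this in \eqref{H}, and using \eqref{err} and \eqref{HU}, we obtain for large $\sigma$
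\[
\tfrac12H'\le-\tfrac14U+\tfrac43\varrho+\varpi .
\]
So $I(\sigma)=\int_\sigma^\infty U$ is finite, and $I\le2H+Ce^{-\sigma/4}I+\varpi$. By \eqref{HU}, it follows that $I\le-o(1)I'+\varpi$.

Thus, for each $N$, we have $I'\le-NI+\varpi$ when $\sigma$ is large. Hence $I$ decays faster than any exponential, and
\begin{equation}\label{fast}
\int_{\sigma_0}^\infty e^{2N\sigma}(H+U)\,d\sigma<\infty\qquad\text{for every }N .
\end{equation}

\medskip\noindent{\bf Step 4. Gaussian decay.} For an integer $N\ge1$, put $Y=Z_\sigma+NZ$ and $\mathcal W_N=e^{2N\sigma}(\mathcal E-\frac N2H)$. Equations \eqref{H} and \eqref{E} give
\[
e^{-2N\sigma}\mathcal W_N'=-\|Y\|^2-NJ+\langle g,Y\rangle-J_1 .
\]
By \eqref{H}, we have $D\le\|Y\|^2+\|g\|^2+3NH+J$. Also $e^{-\sigma}H\le C\|u\|_\infty J$. Thus \eqref{err} implies
\[
\|g\|^2+|J_1|\le Ce^{-\sigma}\|Y\|^2+C\big(r_0+e^{-\sigma}+\|u\|_\infty\big)NJ+C_{r_0}\exp(-c_{r_0}e^\sigma),
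\]
with $C$ independent of $r_0$ and $N$. So, for $r_0$ small and $\sigma_0$ large, both independent of $N$,
\[
\mathcal W_N'\le e^{2N\sigma}\Big(-\frac N2J+C\exp(-ce^\sigma)\Big),\qquad\sigma\ge\sigma_0 .
\]

By \eqref{fast}, $\mathcal W_N$ tends to zero along a sequence. Integration gives $\int_{\sigma_0}^\infty e^{2N\sigma}J\,d\sigma\le C^{2N}(2N)!$. Summing over $N$, we find $c_*>0$ such that
\[
\int_{\sigma_0}^\infty\cosh(c_*e^\sigma)J\,d\sigma<\infty .
\]
If $u(r,t_0)\ne0$ for some $r$ with $r^2<c_*$, then by continuity $J\ge\exp(-c_*e^\sigma/2)$ for all large $\sigma$. This is impossible. Hence $y(t_0)=0$ near $x_0$.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{t1}]
Suppose that a solution satisfies $y(T)=0$ on a component of $\Gamma$. Theorem \ref{t3}, applied to the interior of that component, shows that $y_0=0$ there. This proves the necessity of the condition, and the assertion about $y(T)=0$.

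Conversely, suppose that $\bar y(T)$ vanishes identically on no component of $\Gamma$. By continuity, the same holds for $\bar y(t)$ when $t$ lies in some interval $(T',T]$. Each component has a connected neighborhood on which $\lambda_\pm>0$ at all times. By Theorem \ref{t3}, for $t\in(T',T]$ the function $\bar y(t)$ therefore cannot vanish in a neighborhood of a point of $\Gamma$.

Let $\Sigma$ be the set of singular points in $\Gamma\times(T',T]$. For $j\ge1$, let $\Sigma_j$ consist of those $(x_0,t_0)\in\Sigma$ for which there is no singular point $(x,t)$ with
\[
0<t_0-t<1/j,\qquad\dist(x,x_0)^2\le(t_0-t)/j .
\]
By Proposition \ref{pblow}, $\Sigma=\bigcup_j\Sigma_j$. Any two points of $\Sigma_j$ with $|t-t'|<1/j$ satisfy $|t-t'|\le j\dist(x,x')^2$.

Divide $\Ob$ into $n$ intervals of equal arc length. Within a time window shorter than $1/j$, the projection of $\Sigma_j$ on the time axis is then covered by $n$ sets of diameter at most $Cj/n^2$. Letting $n\to\infty$, we see that this projection is a null set. So $\bar y(t)$ is regular on $\Gamma$ for almost every $t\in(T',T]$. By Theorem \ref{t2}$(i)$, $\bar y$ is globally reachable.

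Finally, let $\lambda_\pm>0$ everywhere. Theorem \ref{t3} with $\mathcal O=\Omega$ shows that the only trajectory whose final state vanishes on a component of $\Gamma$ is $\bar y\equiv0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
We have $(a\bar y')'=B\bar y-f$ with $f\in\mathfrak h(\bar y)$. By Theorem \ref{t2}, it suffices to exclude a singular point $x_0\in(-1,1)$.

On compact subintervals of $(x_-,x_+)$, the function $\mathfrak e=\frac12a(\bar y')^2+F(\bar y)$ satisfies $|\mathfrak e'|\le C\mathfrak e$. If $x_0\in(x_-,x_+)$, it follows that $\bar y=0$ on $[x_-,x_+]$, and so $x_+$ is singular. By symmetry we may therefore assume that $x_0\ge x_+$.

On $(x_0,1)$ we have $f\le\lambda_+<0$. The flux $j=a\bar y'$ solves the Volterra equation
\[
j(x)=-\int_{x_0}^xf+B\int_{x_0}^x\!\int_{x_0}^{x'}\frac{j(x'')}{a(x'')}\,dx''dx' ,
\]
whose kernel is nonnegative. Hence $j$ is positive and increasing on $(x_0,1)$. This contradicts $j(1)=0$.
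\end{proof}

\section{Proof of Lemma \ref{lweight} and Theorem \ref{tcarl} (Carleman estimates)}

\subsection{Computation of the scalar product}

Put $P=\phi_t+|\nabla\phi|^2$ and
\[
S_1=-\A w-Pw-e^\phi h_\kappa(u),\qquad S_2=w_t+2\nabla\phi\cdot\nabla w+(\A\phi+\Lambda)w .
\]
Then $S_1+S_2=e^\phi(\LL u-h_\kappa(u))+\Lambda w$. Consequently,
\begin{equation}\label{s12}
\iint S_1S_2\le\frac14\iint(S_1+S_2)^2\le\frac12\iint e^{2\phi}|\LL u-h_\kappa(u)|^2+\frac12\iint\Lambda^2w^2 .
\end{equation}
Since $w$ vanishes at both ends of the time interval, integration by parts gives
\begin{align*}
-\iint(\A w)S_2&=\iint\Big(2\nabla^2\phi(\nabla w,\nabla w)+\Lambda|\nabla w|^2-\tfrac12\A(\A\phi+\Lambda)\,w^2\Big),\\
-\iint PwS_2&=\iint\Big(\tfrac12P_t+\nabla\phi\cdot\nabla P-\Lambda P\Big)w^2 .
\end{align*}
Here $\frac12P_t+\nabla\phi\cdot\nabla P=\frac12\phi_{tt}+2\nabla\phi\cdot\nabla\phi_t+2\nabla^2\phi(\nabla\phi,\nabla\phi)$.

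For the nonlinear term, write $\mathcal X=\partial_t+2\nabla\phi\cdot\nabla$ and $m=\phi_t+2|\nabla\phi|^2+\A\phi$. Then $S_2=e^\phi(\mathcal Xu+(m+\Lambda)u)$. By the chain rule,
\[
h_\kappa(u)\,\mathcal Xu=\mathcal X\big(F_\kappa(u)\big)-(\mathcal X\kappa_+)u^+-(\mathcal X\kappa_-)u^- .
\]
Moreover, $-\iint e^{2\phi}\mathcal X(F_\kappa(u))=2\iint e^{2\phi}mF_\kappa(u)$. Using $uh_\kappa(u)=F_\kappa(u)$ and \eqref{kap}, we obtain
\[
-\iint e^\phi h_\kappa(u)S_2\ge\iint e^{2\phi}\big(m-\Lambda-C_0-|\nabla\phi|^2\big)F_\kappa(u).
\]
Adding the three contributions and using \eqref{s12} proves Lemma \ref{lweight}. \qed

\subsection{The global estimate}

In case (II), choose a Morse function $q$ whose critical points lie in $\omega_0$, as in \cite{FI}. Put $\psi=e^{\mu q}$ and $\Lambda_0=\mu^{3/2}e^{\mu q}$, with $\mu$ large.

In case (I), put $\Lambda_0=0$. As in \cite{ACF}, require $a\psi_x=x+1$ near $x=-1$ and $a\psi_x=x-1$ near $x=1$. Then $\A\psi=1$ near the endpoints, where $\psi_r\to0$ and $\psi_{rr}\to1-\alpha/2>0$. Extend $\psi$ smoothly so that $\psi_{rr}\ge c>0$ outside $\omega_0$.

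In both cases, subtract a constant to make $\psi<0$. On $\Omega\setminus\omega_0$, \eqref{pc} holds, $\nabla\psi\ne0$, and $|\Lambda_0|\le C|\nabla\psi|^2$.

Repeat the computation of Section 6.1 with $\kappa_\pm=0$, $\Lambda=\tau\Lambda_0$ and $u(x,t)=\varphi(x,t_0+t_1-t)$. The weight is symmetric in time, and its decay removes the terms at $t_0$ and $t_1$. In case (I), near the endpoints we have $w_x=w\phi_x$ and $\A\phi=\tau$. So every boundary term at $x=\pm1$ is a bounded quantity multiplied by $a\phi_x$, and it vanishes. Thus \eqref{star} holds.

We have $\tau|\tau'|\le C\tau^3/s$ and $|\tau''|+\tau\le C\tau^2/s$. Hence, for large $s$,
\[
\mathcal Q\ge\tfrac c2\tau^3|\nabla\psi|^2-C\tau^2/s\qquad\text{outside }\omega_0 .
\]
Since $w=0$ on $\omega_0$, it follows that
\begin{equation}\label{pre}
\iint\big(\tau|\nabla w|^2+\tau^3|\nabla\psi|^2w^2\big)\le C\iint e^{2\phi}|\LL u|^2+\frac Cs\iint\tau^2w^2 .
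\end{equation}

Outside $\omega_0$ we have $1\le\A\psi+C|\nabla\psi|^2$. Also,
\[
\tau^2\int(\A\psi)w^2=-2\tau^2\int w\nabla\psi\cdot\nabla w\le\int\big(\tau|\nabla w|^2+\tau^3|\nabla\psi|^2w^2\big).
\]
So the left side of \eqref{pre} controls $\iint\tau^2w^2$, and the last term is absorbed for large $s$. Finally, $e^\phi\nabla u=\nabla w-\tau w\nabla\psi$, and $|\nabla\psi|\ge c$ on $K'\setminus\omega_0$. This proves Theorem \ref{tcarl}. \qed

\section{Appendix: proof of Lemma \ref{lsemi}}

Put $d=2/(2-\alpha)$ in case (I) and $d=\dim\Omega$ in case (II), and let $p=2d$. We claim that if $u\in D(\A)$ and $u,\A u\in L^p$, then $u\in\CC$ and, for small $\eps$,
\begin{equation}\label{gn}
\|u\|_{\CC}\le C\big(\eps^{-3/2}\|u\|_p+\eps^{1/2}\|\A u\|_p\big).
\end{equation}
In case (II) this follows from elliptic regularity and the Gagliardo--Nirenberg inequality.

In case (I), let $\rho$ be the distance to the nearer endpoint. Then $1-|x|$ is comparable to $\rho^d$, and $\sqrt a$ to $\rho^{d-1}$. Integrating $\A u$ from the endpoint gives
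\[
|\nabla u|\le a^{-1/2}(1-|x|)^{1-1/p}\|\A u\|_p\le C\rho^{1/2}\|\A u\|_p .
\]
This bounds the gradient where $\rho\le\eps$. Around any other point, take an interval of arc length $\eps$. On it, $\A=\partial_r^2+O(\eps^{-1})\partial_r$ and $dx\ge c\eps^{d-1}dr$. The usual estimate on a unit interval, rescaled, gives the gradient bound there. Since $\|u\|_\infty\le C(\|u\|_p+\|\nabla u\|_\infty)$, we obtain \eqref{gn}.

$(i)$ The semigroup is symmetric and Markovian, so it is analytic in $L^p$ by \cite[Chapter III]{Ste}. Taking $\eps=c\sqrt t$ in \eqref{gn} gives $\|e^{t\A}f\|_{\CC}\le Ct^{-3/4}\|f\|_p$. Interpolating with the bound on $L^1$, and iterating finitely many times, shows that $e^{t\A}$ maps $L^2$ continuously into $L^p$, and hence into $\CC$.

$(ii)$ The embedding $\CC\subset L^p$ is compact. By \eqref{gn}, $e^{t\A}:L^p\to\CC$ is therefore compact for $t>0$, and it depends continuously on $t>0$ in operator norm. By Ascoli's theorem, the part of $\G$ with $t-t'\ge\eps$ is compact from $L^\infty$ to $C([0,T];\CC)$. The remaining part has norm $O(\eps^{1/4})$. Thus $\G$ is compact, and weak convergence in $L^2$ identifies the limit.

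$(iii)$ Let $f\in L^2(\Omega)$ be nonnegative and nonzero. Since mass is conserved, the strong maximum principle gives $e^{t\A/2}f>0$ in $\Omega$. For $x_0\in\Ob$, the functional $w\mapsto(e^{t\A/2}w)(x_0)$ is represented by a nonnegative $L^2$ function of integral $1$. Hence $(e^{t\A}f)(x_0)>0$. Integration in time gives $(iii)$.

$(iv)$ Let $u\in D(\A)$. Approximate $j=au_x$ in $H^1_0$ by functions $j_n\in C_c^\infty(\Omega)$, and put $u_n(x)=u(0)+\int_0^xj_n/a$. Then $\A u_n\to\A u$ in $L^2$, and
\[
|(u_n-u)_x|\le C\|j_n-j\|_{H^1}(1-|x|)^{1/2-\alpha}.
\]
The primitive of $(1-|x|)^{1/2-\alpha}$ belongs to $L^2(\Omega)$ because $\alpha<2$. So $u_n\to u$ in $L^2$. \qed

\end{document}
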